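\documentclass[a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm, url, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{Lower bounds for conservative two-stage \\ group testing, one test at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In conservative two-stage group testing, a fixed collection of pools is tested, and then each item that lay in no negative pool is tested alone. Aldridge gave three lower bounds on the expected number of tests when items are defective independently with probability $p$, and concluded that the rate is at most $\ln 2$ as $p \to 0$. We give a short, self-contained proof of this theorem. We add the tests one at a time and ask how far one test can lower an item's chance of being retested. The answer is a chain of three inequalities, and each link gives one of the three bounds. We need neither the FKG inequality nor Ungar's cut-off theorem, and no optimisation problem has to be solved. The proof also improves the theorem's threshold for the optimality of individual testing from $0.382$ to the exact value $1 - 3^{-1/3} \approx 0.307$.
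\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Group testing}

In \emph{group testing}, which began with Dorfman \cite{dorfman}, we must find the defective items among $n$ items by testing subsets of them, called \emph{pools}. A test is positive when its pool holds at least one defective item, and negative otherwise. See \cite{survey} for the general theory and \cite{review} for its use in screening for disease.

Throughout, items are defective independently with probability $p \in (0,1)$, and $q = 1-p$. Every item must be classified with certainty. An algorithm that uses $T$ tests is judged by $\E T$, or equivalently by its \emph{rate} $nH(p)/\E T$, where $H$ is the binary entropy in bits.

\subsection{Conservative two-stage testing}

A \emph{conservative} (or \emph{trivial}) two-stage algorithm has the following form.
\begin{enumerate}
  \item Test $T_1$ pools chosen in advance. An item that lies in a negative pool is a \emph{definite nondefective}; for short, we say it is \emph{cleared}.
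  \item Test on its own each item that has not been cleared.
\end{enumerate}
Write $u_i$ for the probability that item $i$ is not cleared. Then
\begin{equation} \label{cost}
  \E T = T_1 + \sum_{i=1}^n u_i .
\end{equation}
We prove our lower bounds for an arbitrary fixed list of pools. By conditioning, they also hold for pools chosen at random independently of the defective set.

The \emph{non-conservative} variant skips the second test of any \emph{definite defective}, meaning an item that lies in a positive pool whose other members are all cleared.

\subsection{Main results}

We give a new proof of Aldridge's lower bound for conservative two-stage testing \cite[Theorem 6]{aldridge}, which is Theorem \ref{main} below. It consists of three bounds, valid for every $n$, and an upper bound of $\ln 2$ on the rate as $p \to 0$.

We know of two earlier arguments. Both start from the FKG inequality \cite{fkg}, which bounds the chance that all the tests around an item are positive by a product over those tests.
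\begin{description}
  \item[Aldridge] \cite{aldridge}, building on \cite{individual}, takes logarithms of these products, applies the AM--GM inequality, exchanges the sums over items and tests, and minimises over $T_1$. This gives Bounds 2 and 3. Bound 1 is quoted from Ungar's theorem on adaptive testing \cite{ungar}.
  \item[M\'ezard and Toninelli] \cite[Section 3]{mt} classify items by the sizes of their pools, reduce to a minimisation over these classes, and relax it to a linear programme followed by a one-variable problem. This gives a bound of the same form as Bound 3, without the cost of confirming the defectives. They obtain the limiting constant from a study of stationary points.
\end{description}

Our proof follows the numbers $u_i$ as the tests are added. Lemma \ref{onetest} says that adding a pool of $w$ items lowers $u_i$, for each of its members, by at most
\[ q^{w-1}(u_i - p) \;\leq\; q^w u_i \;\leq\; q^w . \]
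From right to left, these three estimates limit how far one test can reduce
\[ \sum_i u_i, \qquad \prod_i u_i, \qquad \prod_i (u_i - p), \]
and these three limits give Bounds 1, 2 and 3. Since we look at only one test at a time, the only fact about correlation that we need is that removing defectives cannot make a negative test positive. Bound 1 comes out with a better threshold, which is sharp. The limiting rate follows from one use of the Cauchy--Schwarz inequality, and the non-conservative bound of \cite[Theorem 5]{aldridge} is a by-product (Theorem \ref{noncons}).

Several ingredients are not ours. The first inequality of Lemma \ref{onetest} is an especially easy case of Harris's inequality \cite{harris}, and we prove it by a standard deletion argument. A different FKG-free proof of the product bound, which repeatedly replaces shared items by new ones, is given by Agarwal, Jaggi and Mazumdar \cite[Lemma 4]{ajm}. Summing logarithms of probabilities over the items comes from \cite{individual}. The inequality $\ln z \,\ln(1-z) \leq (\ln 2)^2$, which we prove along the way, is well known from the tuning of Bloom filters. Our contribution is the test-by-test argument that draws the whole theorem from one lemma.

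Section \ref{algs} recalls the algorithms which show that the threshold and the limiting rate cannot be improved. The lower bounds are proved in Section \ref{lower}, independently of Section \ref{algs}.

\section{Algorithms for conservative two-stage testing} \label{algs}

\subsection{Individual testing and Dorfman's algorithm}

An empty first stage gives individual testing, with $T = n$. Dorfman's algorithm \cite{dorfman} uses disjoint pools. A single pool of three items gives $\E T = n + 1 - 3q^3$, so for $n \geq 3$ individual testing is beaten whenever $p < 1 - 3^{-1/3}$. This is the classical cut-off for Dorfman's algorithm \cite{samuels}. Theorem \ref{main} will show that overlapping pools do not move it.

\subsection{Doubly constant first stage}

In this design, studied by Broder and Kumar \cite{bk}, the first stage consists of $r$ independent uniformly random partitions of the items into pools of size $s$. The next result is \cite[Theorem 4]{aldridge}; see also \cite{bk, mt}. We prove it directly for independent defectives.

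\begin{theorem} \label{doubly}
Fix $r \geq 1$ and $s \geq 2$. As $n \to \infty$ through multiples of $s$, the doubly constant design satisfies
\[ \frac{\E T}{n} \to \frac rs + p + q\,(1 - q^{s-1})^r . \]
For suitable $r$ and $s$ depending on $p$, the resulting rate tends to $\ln 2$ as $p \to 0$.
\end{theorem}

\begin{proof}
Here $T_1 = nr/s$. The companions of item $i$ in its $r$ pools form $r$ independent uniform $(s-1)$-subsets of the other items. These are pairwise disjoint except with probability at most $\binom r2 (s-1)^2/(n-1)$. When they are disjoint, independence gives $u_i = p + q(1 - q^{s-1})^r$ exactly. The limit now follows from \eqref{cost}.

For $p < 1/2$, take $r = \lceil \log_2 (1/p) \rceil$ and $s = \lceil (\ln 2)/\ln(1/q) \rceil$. Then $q^{s-1} \geq 1/2$, so the limit lies between $r/s$ and $r/s + 2p$. As $p \to 0$, both are asymptotic to $p \log_2(1/p)/\ln 2$, and hence to $H(p)/\ln 2$.
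\end{proof}

\section{Lower bounds} \label{lower}

\subsection{The effect of one test}

\begin{lemma} \label{onetest}
Add a pool $S$ of $w$ items to any first stage, and let $u_i$ and $u_i'$ be the probabilities that item $i$ is not cleared before and after the addition. If $i \notin S$ then $u_i' = u_i$. If $i \in S$ then
\begin{equation} \label{chain}
  u_i - u_i' \;\leq\; q^{w-1}(u_i - p) \;\leq\; q^w u_i \;\leq\; q^w .
\end{equation}
\end{lemma}

\begin{proof}
A test can clear only its own members, so take $i \in S$. Let $K$ be the set of defective items and let $R = S \setminus \{i\}$. Say that a set of items \emph{masks} $i$ if it does not contain $i$ but meets every old pool that does. Defective items are never cleared, so $\Prob(K \text{ masks } i) = u_i - p$.

The new test is the only one to clear $i$ exactly when $K \cap R = \emptyset$ and $K \setminus R$ masks $i$. These two events depend on disjoint sets of items, so they are independent. Also, if $K \setminus R$ masks $i$, then so does $K$. Hence
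\[ u_i - u_i' = q^{w-1}\, \Prob(K \setminus R \text{ masks } i) \leq q^{w-1}(u_i - p) . \]
The other two inequalities both follow from $u_i \leq 1$.
\end{proof}

\subsection{Lower bound for conservative two-stage testing}

As in \cite{aldridge}, define $f = f(p)$ and $g = g(p)$ by
\[ f = \max_{w = 2,3,\dots} \big\{ -w \ln(1 - q^{w-1}) \big\}, \qquad
   g = \max_{w = 2,3,\dots} \big\{ -w \ln(1 - q^{w}) \big\} . \]
Both maxima exist, since the terms are positive and tend to $0$. The definitions say that
\begin{equation} \label{fg}
  (1 - q^{w-1})^w \geq \mathrm e^{-f} \quad \text{and} \quad (1 - q^w)^w \geq \mathrm e^{-g} \qquad \text{for all integers } w \geq 2 .
\end{equation}

\begin{theorem} \label{main}
For every $n$ and $p$, every conservative two-stage algorithm satisfies the following.
\begin{enumerate}
  \item $\E T \geq n$ if $p \geq 1 - 3^{-1/3} \approx 0.307$, and so in particular if $p \geq (3 - \sqrt 5)/2$.
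  \item $\displaystyle \E T \geq n\, \frac{1 + \ln g}{g}$.
  \item $\displaystyle \E T \geq n \left( p + \frac{1 + \ln (qf)}{f} \right)$.
\end{enumerate}
Moreover, $\E T \geq np \log_2(1/p)/\ln 2$. Thus the rate is at most $\ln 2 + o(1)$ as $p \to 0$, uniformly in $n$.
\end{theorem}

By Section \ref{algs}, the threshold in Bound 1 (for $n \geq 3$) and the limiting rate $\ln 2$ are both best possible.

\begin{proof}
Deleting a pool with fewer than two items saves one test and causes at most one retest, so we may assume there are no such pools. Start with no pools, so that every $u_i$ equals $1$, and add the $T_1$ pools one at a time.

\medskip \noindent \emph{Bound 1.}
By the last estimate in \eqref{chain}, a pool of size $w$ lowers $\sum_i u_i$ by at most $wq^w$. If $q \leq 3^{-1/3}$, this is at most $1$, because $w^3 \leq 3^w$ for every positive integer $w$. So at the end $\sum_i u_i \geq n - T_1$, and \eqref{cost} gives $\E T \geq n$.

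\medskip \noindent \emph{Bounds 2 and 3.}
Take $(a,c) = (0,g)$ for Bound 2, and $(a,c) = (p,f)$ for Bound 3. By \eqref{chain}, a pool of size $w$ changes only $w$ of the numbers $u_i - a$. It multiplies each by at least $1 - q^w$ in the first case, and by at least $1 - q^{w-1}$ in the second. So by \eqref{fg} it multiplies their product by at least $\mathrm e^{-c}$, and at the end
\begin{equation} \label{product}
  \prod_{i=1}^n (u_i - a) \geq (1-a)^n \, \mathrm e^{-cT_1} .
\end{equation}
Applying $z \geq 1 + \ln z$ to each of the positive numbers $z = c(u_i - a)$, we get
\[ c \sum_{i=1}^n (u_i - a) \geq n + n \ln\big(c(1-a)\big) - cT_1 . \]
By \eqref{cost}, this says that
\begin{equation} \label{both}
  \E T \geq n \left( a + \frac{1 + \ln\big(c(1-a)\big)}{c} \right) ,
\end{equation}
which is the required bound in both cases.

\medskip \noindent \emph{The rate.}
When $a = 0$, the argument above works for any $c \geq g$. We claim that $c = (\ln 2)^2/p$ will do. Given $w$, put $x = -\ln q^w \geq pw$ and $y = -\ln(1 - q^w)$. Then $(\mathrm e^x - 1)(\mathrm e^y - 1) = 1$, so the Cauchy--Schwarz inequality gives
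\[ 1 = \sum_{k \geq 1} \frac{x^k}{k!} \, \sum_{k \geq 1} \frac{y^k}{k!}
   \geq \bigg( \sum_{k \geq 1} \frac{(\sqrt{xy})^k}{k!} \bigg)^{2}
   = \big( \mathrm e^{\sqrt{xy}} - 1 \big)^2 . \]
Hence $pwy \leq xy \leq (\ln 2)^2$, which proves the claim. Since $\mathrm e (\ln 2)^2 > 1$, \eqref{both} now yields
\[ \E T \geq \frac{np}{(\ln 2)^2} \ln \frac{\mathrm e (\ln 2)^2}{p} \geq \frac{np \log_2(1/p)}{\ln 2} . \]
The bound on the rate follows because $H(p)/\big(p \log_2(1/p)\big) \to 1$ as $p \to 0$.
\end{proof}

The last step needs an upper bound on the maximum defining $g$, so it must cover every $w$. The corresponding step in \cite{aldridge} evaluates only $w = (\ln 2)/p$; the Cauchy--Schwarz argument supplies the remaining comparison.

\subsection{Lower bound for non-conservative two-stage testing}

The product estimate \eqref{product} also gives \cite[Theorem 5]{aldridge}. We state that result in the form reached at the end of its proof; the displayed statement in \cite{aldridge} has $\ln(1/f)$ in place of $\ln f$.

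\begin{theorem} \label{noncons}
Every non-conservative two-stage algorithm satisfies
\[ \E T \geq n\, \frac{1 + \ln f}{f} . \]
\end{theorem}

\begin{proof}
Following \cite{aldridge}, call item $i$ \emph{hidden} if each pool containing it also contains a defective item other than $i$, and let $h_i$ be the probability of this. A hidden item is neither cleared nor a definite defective, so $\E T \geq T_1 + \sum_i h_i$. Deleting a pool with fewer than two items cannot increase the right-hand side, so we may again assume there are none.

Being hidden is independent of the item's own status, so $u_i - p = qh_i$. Therefore \eqref{product}, with $(a,c) = (p,f)$, reads $\prod_i h_i \geq \mathrm e^{-fT_1}$. Applying $z \geq 1 + \ln z$ to each $z = fh_i$ gives $f \sum_i h_i \geq n + n \ln f - fT_1$, and the theorem follows.
\end{proof}

\end{document}
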